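# POSITIVE FUNCTIONALS AND PRE-INVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Weir–Jeyakumar characterisation of weak minima by Kuhn-Tucker conditions. The objective and constraint are directionally differentiable on an open set and pre-invex for a common $\eta$, the ordering cones have interior points, and Slater's condition holds. One positive functional on one cone supplies normalised multipliers, without an alternative theorem or Fritz John conditions. A slip in the range of directions in the original statement is corrected.

## 1. Introduction

Throughout, $X$, $Y$, $Z$ are real normed spaces, $S\subseteq X$, and functionals are linear and continuous. Convex cones contain the origin but need not be closed or pointed. For a convex cone $Q$, the set of functionals nonnegative on $Q$ is written $Q^*$.

Fix $\eta\colon S\times S\to X$ such that $y+\alpha\eta(x,y)\in S$ whenever $x,y\in S$ and $0\le\alpha\le1$. A function $f\colon S\to Y$ is *$Q$-pre-invex* with respect to $\eta$ when, for all such $x$, $y$, $\alpha$,

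$$\alpha f(x)+(1-\alpha)f(y)-f(y+\alpha\eta(x,y))\in Q. \tag{1.1}$$

Directional derivatives are denoted by $f'(a,d)=\lim_{\alpha\downarrow0}\alpha^{-1}[f(a+\alpha d)-f(a)]$.

Condition (1.1) arose in the study of Hanson's invex functions [**5**]; see Ben-Israel and Mond [**2**]. Weir and Jeyakumar [**13**] named it and proved that, under Slater's condition, the Kuhn-Tucker conditions characterise the weak minima of a pre-invex program. We take this result, [**13**, Theorem 3.6], as their main theorem. Its scalar case is [**13**, Theorem 2.5]. Related later results are due to Lai [**9**] and Batista dos Santos et al. [**1**].

The proof in [**13**] obtains Fritz John multipliers $(\tau,\lambda)$ from the convexlike alternative theorem of Hayashi and Komiya [**6**] and Jeyakumar [**7**]. It then excludes $\tau=0$ by a derivative inequality and a second use of that theorem. The shortest earlier route known to us is to adapt the direct separation proof for convex programs (see Luenberger [**10**, Section 8.3]). There too, work remains after separation. One must establish the signs of the multipliers, extract the Lagrangian inequality, exclude $\tau=0$ by contradiction, and rescale.

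Here the hypotheses are all used before the functional is chosen. They show that a certain set $C$ is a convex cone, and that a prescribed vector $e$ satisfies $e\in\operatorname{int}C$ and $-e\notin C$. Any functional nonnegative on $C$ and equal to $1$ at $e$ is then a Kuhn-Tucker multiplier. Its properties are read off by evaluating it at points of $C$, and no degenerate case occurs.

The ingredients are known; the contribution is this shorter way of combining them. Cones generated by the image of a program appear in Giannessi [**4**], Yang, Li and Wang [**14**], and Flores-Bazán, Flores-Bazán and Vera [**3**]. Exclusion of a vector from the closure of such a cone is used as a duality criterion in [**15**]. Slater's condition is similarly read as an interiority condition in the perturbation approach to convex duality (Rockafellar [**11**]).

Two elementary facts about a convex cone $C$ will be used:

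$$t(C+\operatorname{int}C)\subseteq\operatorname{int}C\qquad(t>0), \tag{1.2}$$

$$\ell(c)>0\qquad(0\ne\ell\in C^*,\ c\in\operatorname{int}C). \tag{1.3}$$

The first holds because its left side is an open subset of $C$. The second holds because a nonzero functional has no local minimum.

The only theorem we quote is the Hahn-Banach separation theorem [**12**, Theorem 3.4(a)], in this form: *if a nonempty open convex subset of a real normed space omits the origin, then some functional is strictly positive on it.* It gives the following classical result of Krein (see [**8**]).

**THEOREM 1.1.** *Let $C$ be a convex cone in a real normed space $E$, with $C\ne E$, and let $e\in\operatorname{int}C$. Then $\ell(e)=1$ for some $\ell\in C^*$.*

PROOF: Since $C$ is a cone other than $E$, the open convex set $\operatorname{int}C$ omits the origin. Choose $\ell$ strictly positive on it, with $\ell(e)=1$. For $c\in C$, (1.2) gives $\ell(c)+\varepsilon=\ell(c+\varepsilon e)>0$ for every $\varepsilon>0$. Hence $\ell(c)\ge0$. ∎

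## 2. Positive functionals and vector-valued programming

We study the program

(P) minimise $f(x)$ subject to $x\in S$, $-g(x)\in K$.

From now on, $Q\subseteq Y$ and $K\subseteq Z$ are convex cones with nonempty interior, $f\colon S\to Y$ is $Q$-pre-invex, and $g\colon S\to Z$ is $K$-pre-invex, both with respect to the same $\eta$. An arbitrary $r\in\operatorname{int}Q$ is fixed. Scalar programs are the case $Y=\mathbb R$, $Q=\mathbb R_+$, $r=1$.

A feasible point $x_0$ is a *weak minimum* if no feasible $x$ satisfies $f(x_0)-f(x)\in\operatorname{int}Q$. *Slater's condition* requires that $-g(\bar x)\in\operatorname{int}K$ for some $\bar x\in S$.

**THEOREM 2.1.** *Suppose that Slater's condition holds and that $x_0$ is a weak minimum of (P). Then there are $\tau\in Q^*$ and $\lambda\in K^*$ with*

$$\tau r=1,\qquad \lambda g(x_0)=0,\qquad \tau f(x)+\lambda g(x)\ge\tau f(x_0)\quad\forall x\in S. \tag{2.1}$$

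PROOF: In $Y\times Z$ put $P=Q\times K$, $e=(r,0)$, $F(x)=(f(x)-f(x_0),\,g(x))$ and

$$C=\{tF(x)+p:\ t>0,\ x\in S,\ p\in P\}.$$

Then $F(S)\subseteq C$. Also $P\subseteq F(x_0)+P\subseteq C$, because $-F(x_0)\in P$.

*Pre-invexity makes $C$ a convex cone.* Indeed, for $s,t>0$ and $x,y\in S$, (1.1) gives

$$sF(x)+tF(y)\in(s+t)F\Big(y+\frac{s}{s+t}\,\eta(x,y)\Big)+P.$$

*Weak minimality gives $-e\notin C$.* If $-e=tF(x)+(q,k)$ with $t>0$ and $(q,k)\in P$, then $-g(x)=k/t\in K$ and $f(x_0)-f(x)=(r+q)/t\in\operatorname{int}Q$, which is impossible.

*Slater's condition gives $e\in\operatorname{int}C$.* For small $t>0$,

$$e-tF(\bar x)=\big(r-t[f(\bar x)-f(x_0)],\ -tg(\bar x)\big)\in\operatorname{int}P.$$

By Theorem 1.1 there is a functional $(y,z)\mapsto\tau y+\lambda z$, nonnegative on $C$, with $\tau r=1$. Its nonnegativity on $P$ gives $\tau\in Q^*$ and $\lambda\in K^*$. Its nonnegativity at $\pm F(x_0)$ gives $\lambda g(x_0)=0$. Its nonnegativity on $F(S)$ is the inequality in (2.1). ∎

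The main theorem follows by differentiation.

**THEOREM 2.2.** *Suppose that $S$ is open, that Slater's condition holds, and that $f$ and $g$ have derivatives in all directions at the feasible point $x_0$. Then $x_0$ is a weak minimum of (P) exactly when there are $0\ne\tau\in Q^*$ and $\lambda\in K^*$ with*

$$(\tau f+\lambda g)'(x_0,d)\ge0\qquad\forall d\in X, \tag{2.2}$$

$$\lambda g(x_0)=0. \tag{2.3}$$

*One may take $\tau r=1$. For sufficiency, (2.2) is needed only for the directions $d=\eta(x,x_0)$, $x\in S$.*

PROOF: ($\Longrightarrow$) Take $\tau,\lambda$ from Theorem 2.1. Then (2.3) holds, and $L=\tau f+\lambda g$ attains its minimum over the open set $S$ at $x_0$. This gives (2.2).

($\Longleftarrow$) Again put $L=\tau f+\lambda g$. Apply $\tau$ and $\lambda$ to (1.1) for $f$ and $g$ respectively, and add. For $x\in S$ and $0<\alpha\le1$ this yields

$$L(x)-L(x_0)\ge\alpha^{-1}\big[L(x_0+\alpha\eta(x,x_0))-L(x_0)\big]. \tag{2.4}$$

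As $\alpha\downarrow0$ the right side tends to $L'(x_0,\eta(x,x_0))\ge0$. Thus every feasible $x$ satisfies

$$\tau f(x)\ge L(x)\ge L(x_0)=\tau f(x_0).$$

By (1.3), $f(x_0)-f(x)\notin\operatorname{int}Q$. ∎

**Remark 1.** In [**13**], condition (2.2) is printed with the direction ranging over $S$. Necessity in that form follows from Theorem 2.2. Sufficiency in that form is false. Take $X=Y=Z=\mathbb R$, $Q=K=\mathbb R_+$, $S=(1,3)$, $f(x)=x$ and $g=-1$. The printed conditions hold at $x_0=2$ with $\tau=1$, $\lambda=0$, although $x_0$ is not a minimum. The sufficiency proof in [**13**] uses the directions $\eta(x,x_0)$, and Theorem 2.2 requires no others.

Feasibility of $x_0$, nonemptiness of $\operatorname{int}Q$ and the use of a common $\eta$ are tacit in the statement of [**13**, Theorem 3.6]. All three are used in its proof.

**Remark 2.** If Slater's condition is dropped, $C$ is still a convex cone other than $Y\times Z$, and Theorem 1.1 can be applied at any point of $\operatorname{int}P$. At a weak minimum this gives (2.2) and (2.3) with $(\tau,\lambda)\ne(0,0)$. These are the Fritz John conditions of [**13**, Theorems 2.4 and 3.5].

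## 3. Positive functionals and duality

The proof of the main theorem is complete. We now note that $\tau r=1$ is just the normalisation suited to the vector Lagrangian $L_r(x,v)=f(x)+vg(x)r$ used in [**13**]. Saddlepoint and duality results therefore follow directly. The existence of a scalarising functional $\tau$, which is assumed in [**13**, Theorems 3.2 and 3.4], comes from Theorem 2.1.

**THEOREM 3.1.** *Suppose that Slater's condition holds and that $x_0$ is a weak minimum of (P). Then there is $\lambda\in K^*$ with $\lambda g(x_0)=0$ such that, for all $x\in S$ and $v\in K^*$,*

$$L_r(x_0,v)-L_r(x_0,\lambda)\notin\operatorname{int}Q,\qquad L_r(x_0,\lambda)-L_r(x,\lambda)\notin\operatorname{int}Q.$$

PROOF: By (2.1) and $vg(x_0)\le0$, we have $\tau L_r(x_0,v)\le\tau L_r(x_0,\lambda)\le\tau L_r(x,\lambda)$. Now apply (1.3). ∎

The Lagrangian dual of (P) is

(D) maximise $\xi\in Y$ subject to $\tau\xi=\inf_{x\in S}\{\tau f(x)+\lambda g(x)\}$ for some $0\ne\tau\in Q^*$, $\lambda\in K^*$.

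Weak maxima are defined as weak minima are, with $-Q$ in place of $Q$.

**THEOREM 3.2.** *If $x$ is feasible for (P) and $\xi$ for (D), then $\xi-f(x)\notin\operatorname{int}Q$. If Slater's condition holds and $x_0$ is a weak minimum of (P), then $f(x_0)$ is a weak maximum of (D).*

PROOF: We have $\tau\xi\le\tau f(x)+\lambda g(x)\le\tau f(x)$, so (1.3) gives the first assertion. By (2.1), $f(x_0)$ is feasible for (D). The first assertion, with $x=x_0$, makes it a weak maximum. ∎

The Wolfe dual of (P) is

(D1) maximise $L_r(u,\lambda)$ subject to $u\in S$, $\tau\in Q^*$, $\lambda\in K^*$, $\tau r=1$ and $(\tau f+\lambda g)'(u,d)\ge0$ for all $d\in X$.

The next result is [**13**, Theorems 2.6 and 3.7], with the range of directions corrected as in Remark 1.

**THEOREM 3.3.** *Suppose that $S$ is open and that $f$ and $g$ have derivatives in all directions throughout $S$. If $x$ is feasible for (P) and $(u,\tau,\lambda)$ for (D1), then $L_r(u,\lambda)-f(x)\notin\operatorname{int}Q$. If (2.2) and (2.3) hold at a feasible $x_0$ for some $0\ne\tau\in Q^*$ and $\lambda\in K^*$, then (D1) has a weak maximum with value $f(x_0)$.*

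PROOF: Letting $\alpha\downarrow0$ in (2.4), with $u$ in place of $x_0$, shows that $u$ minimises $\tau f+\lambda g$ on $S$. Hence $L_r(u,\lambda)$ is feasible for (D), and Theorem 3.2 gives the first assertion.

For the second, divide $\tau$ and $\lambda$ by $\tau r$, which is positive by (1.3). Then $(x_0,\tau,\lambda)$ is feasible for (D1) with value $f(x_0)$. It is a weak maximum by the first assertion. ∎
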